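# A Short NP-Completeness Proof for the Car Resequencing Problem with Makespan Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition:*** Cars must be brought from one prescribed order into another through a buffer with several forward lanes and one return lane (RL). Guo and Côté (2026) state that meeting a makespan deadline is strongly NP-complete, even when no car uses the RL. ***Methodology/results:*** We give a simpler proof, by a reduction from 3-Partition in which each integer is the free space left in one lane. It uses two families of car blocks instead of three and needs no formulas for downstream positions. We also cover two points that the original proof does not argue: hardness when the RL may be used, and membership in NP. ***Managerial implications:*** Unless P = NP, no exact method runs in pseudo-polynomial time, with or without an RL.

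## 1 Introduction

Consecutive shops in a car plant seldom want their cars in the same order, so a buffer between them rearranges the sequence. A *mix bank* (MB) does this with parallel *first-in-first-out* (FIFO) lanes. A *mix bank with a return lane* (MB-RL) can also send a car from its exit back to its entrance. The *car resequencing problem with makespan minimization* (CRSP-MS) of Guo and Côté (2026) asks how quickly an MB-RL can carry out a given change of order.

This note reproves their complexity theorem. The idea is to let the lanes represent the integers of a partition problem, rather than its bins. A first family of car blocks leaves $a_i$ cells free in lane $i$. A second family consists of blocks of $B$ cars, no two of which may share a lane. Storing the second family then amounts to grouping the $a_i$ into sets of sum $B$.

We make three contributions. First, this observation replaces the original hardness argument, which treats the case in which the RL is prohibited. Second, we place two more blocks in front of the instance, which makes the RL useless even when it is permitted. This step is needed because prohibiting the RL restricts the schedules rather than the instances, so hardness does not automatically carry over. Third, we verify membership in NP. The only outside result used is the strong NP-completeness of 3-Partition.

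Section 2 discusses earlier proofs, and Section 3 states the model and the theorem. Section 4 gives the reduction, and Section 5 concludes. Membership in NP is proved in the supplement.

## 2 Literature Review

The closest work is the proof of Guo and Côté (2026). They fix all RL decisions to zero and reduce from numerical 3-dimensional matching, with one lane per triple and one family of blocks for each of the three sets. We keep three of their devices: reversing the order of the blocks within a family, holding all cars in the buffer by means of a late arrival that must leave first, and the pigeonhole argument that prevents a block from being split. Our second family, however, is meant to be split, and this makes a third family unnecessary.

Assigning cars to lanes is related to graph coloring with color classes of bounded size. Bodlaender and Jansen (1995) prove that problem NP-complete on cographs by a reduction from bin packing. Jansen (2003) proves it NP-complete on permutation graphs for every fixed bound of at least six. Gomes et al. (2019) give a short bin-packing reduction for equitable coloring, in which colors are bins and each item carries an auxiliary clique that keeps it in one color. Depian et al. (2026) also use bin packing, for capacitated queue layouts. Our encoding needs no auxiliary gadget for each item, and none of these results is used below.

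Two further ingredients are familiar. Reading 3-Partition as the shipment of unsplit supplies to equal demands is standard for transportation-type problems (see, e.g., Kovačević et al. 2015). Saturating a resource under a tight deadline is a common device in scheduling reductions (Garey and Johnson 1979).

## 3 The Car Resequencing Problem with Makespan Minimization

We use the model of Guo and Côté (2026). An instance consists of an upstream sequence $\Pi^U=[1,\dots,d]$ of cars, a permutation $\Pi^D$ of it, and a deadline $\tau$. The buffer has $l^f\geqslant 1$ forward lanes and one RL. Each lane has $\bar q$ cells, which we number in its direction of travel.

Step $t=1,2,\dots$ leads from timestamp $t-1$ to timestamp $t$. In each step, a car either waits or makes one of the following moves:

- an advance to the next cell of its lane;
- an *entry* into the first cell of a forward lane, from the upstream shop (an *admission*) or from the last cell of the RL;
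- an *exit* from the last cell of a forward lane, to the downstream shop (a *delivery*) or to the first cell of the RL.

A *schedule* admits the cars in the order $\Pi^U$ and delivers them in the order $\Pi^D$. Each step contains at most one entry and at most one exit in the whole buffer. Each cell holds at most one car per timestamp, but may be vacated and refilled in the same step. Thus every lane is FIFO, and a car that joins a lane in step $t$ leaves it no earlier than step $t+\bar q$.

The *makespan* is the step of the last delivery. A schedule is *RL-free* if no car enters the RL. Two cars *conflict* if $\Pi^U$ and $\Pi^D$ order them differently. By FIFO, conflicting cars use different lanes in an RL-free schedule.

**Theorem 1.** *Deciding whether a CRSP-MS instance has a schedule of makespan at most $\tau$ is strongly NP-complete. The same holds if only RL-free schedules are allowed.*

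## 4 A Reduction with One Lane per Integer

### 4.1 Overview of the Reduction

An instance of 3-Partition consists of integers $B,a_1,\dots,a_{3n}$ with $B/4<a_i<B/2$ and $\sum_i a_i=nB$. A *solution* is a partition of $\{1,\dots,3n\}$ into sets $I_1,\dots,I_n$ with $\sum_{i\in I_j}a_i=B$ for every $j$. The bounds on the $a_i$ force these sets to be triples. Deciding whether a solution exists is NP-complete even when the integers are written in unary (Garey and Johnson 1979, problem SP15).

We use $3n+2$ forward lanes of capacity $\bar q=B$, which together have $M=(3n+2)B$ cells. A *block* is a group of cars that is consecutive, and in the same internal order, in both sequences. The first stage below handles RL-free schedules, and the second handles all schedules.

### 4.2 First Stage: The Return Lane Is Prohibited

Put $a_0=0$. Take blocks $X_0,\dots,X_{3n}$ with $|X_i|=B-a_i$, and blocks $Y_1,\dots,Y_n,Z$ of $B$ cars each. The *core instance* is

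$$
\Pi^U_{\rm core}=X_0\cdots X_{3n}\;\;Y_1\cdots Y_n\;\;Z,
\qquad
\Pi^D_{\rm core}=Z\;\;X_{3n}\cdots X_0\;\;Y_n\cdots Y_1 .
$$

It has $M$ cars. Two cars conflict exactly when they lie in different $X$-blocks, or in different $Y$-blocks, or when just one of them lies in $Z$.

```
lane 0   xxxxxxxxxxxxxxx
lane 1   1111xxxxxxxxxxx
lane 2   2222222xxxxxxxx
lane 3   11111xxxxxxxxxx     --> exit
lane 4   2222xxxxxxxxxxx
lane 5   111111xxxxxxxxx
lane 6   2222xxxxxxxxxxx
lane 7   zzzzzzzzzzzzzzz
```

**Figure 1:** The Loaded Buffer for $B=15$ and $(a_1,\dots,a_6)=(4,7,5,4,6,4)$. In lane $i$, an x is a car of $X_i$. A digit $j$ is a car of $Y_j$, and a z is a car of $Z$.

**Proposition 2.** *If the 3-Partition instance has a solution, the core has an RL-free schedule of makespan $2M$. Conversely, any RL-free schedule of the core yields a solution.*

*Proof.* $\Longrightarrow$ Assign $X_0$ to lane $0$ and $Z$ to lane $3n+1$. For $i\in I_j$, assign $X_i$ and $a_i$ cars of $Y_j$ to lane $i$, as in Figure 1. Every lane receives exactly $B$ cars, no two of which conflict. Call an assignment with this property a *packing*.

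A packing gives a schedule with two phases of $M$ steps each. To *shift* a lane is to move all its cars one place forward, delivering the car in the last cell if there is one. In step $t$ of *loading*, shift the lane of the $t$-th upstream car and admit that car. After loading, every lane is full and holds its cars in downstream order. In step $t$ of *unloading*, shift the lane of the $t$-th downstream car, which delivers it.

$\Longleftarrow$ Consider the moment at which the first car of $Z$ has just been admitted. All $(3n+1)B$ cars of the $X$- and $Y$-blocks are in the buffer, since they precede this car upstream and follow it downstream. They conflict with it, so they fill the other $3n+1$ lanes completely.

The $3n+1$ nonempty $X$-blocks conflict pairwise, so each lies entirely in a lane of its own. For $i\geqslant1$, the remaining $a_i$ cells in the lane of $X_i$ hold $Y$-cars. These come from a single block $Y_j$, because the $Y$-blocks conflict pairwise. Put $i$ in $I_j$. Then $\sum_{i\in I_j}a_i=|Y_j|=B$ for every $j$. $\square$

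With $\tau=2M$, Proposition 2 already proves hardness in the case treated by Guo and Côté (2026).

### 4.3 Second Stage: The Return Lane Is Permitted

A car can enter the RL only in a step without a delivery, so we arrange for the exit to be busy whenever a core car is in the buffer. Take a block $F$ of $M-B$ cars and a block $G$ of $B$ cars, together called the *prefix*. The *full instance* has the same buffer and

$$
\Pi^U=F\;G\;\Pi^U_{\rm core},\qquad \Pi^D=G\;F\;\Pi^D_{\rm core},\qquad \tau=3M .
$$

**Proposition 3.** *If the 3-Partition instance has a solution, the full instance has an RL-free schedule of makespan $3M$. Conversely, any schedule of makespan at most $3M$, RL-free or not, yields a solution.*

*Proof.* $\Longrightarrow$ Pack the core as in Proposition 2, and give the $t$-th car of $GF$ the lane of the $t$-th car of $\Pi^U_{\rm core}$. Then $G$ takes lane $0$, as $X_0$ does, and $F$ fills the other lanes. This is a packing of the prefix. Unloading the prefix and loading the core shift the same lane in every step, so the two phases can run simultaneously. We load the prefix, run this joint phase, and unload the core, in $3M$ steps altogether.

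$\Longleftarrow$ The first car to be delivered is car $M-B+1$, the first of $G$. It needs $B$ steps to cross a lane, so no delivery occurs before step $M+1$. The $2M$ deliveries therefore occupy all the steps $M+1,\dots,3M$, and no car enters the RL in these steps. Core cars are admitted only after step $M$, so none of them ever enters the RL. Erasing the prefix cars leaves an RL-free schedule of the core, and Proposition 2 applies. $\square$

### 4.4 Overall Reduction

*Proof of Theorem 1.* The full instance has $2M$ cars, and all its numbers are at most $3M=3(3n+2)B$. It can therefore be written down, even in unary, in time polynomial in $n$ and $B$. By Proposition 3, it is a reduction from 3-Partition to both versions of the problem. Both versions belong to NP by Section A of the supplement. $\square$

## 5 Conclusion

The hardness of the CRSP-MS can be read from a single picture of a full buffer: one family of blocks turns the lanes into integers, and a second family must group them into equal sums. A two-block prefix extends the argument to schedules that may use the RL. Every yes-instance of the reduction can be solved on time without the RL, and no use of the RL rescues a no-instance.

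# Online Supplementary

## A Proof of Membership in NP

If the cells and timestamps are listed explicitly, as in the time-space network of Guo and Côté (2026), the location of every car at every timestamp is a polynomial certificate. This section shows that membership also holds when $l^f$, $\bar q$, and $\tau$ are written in binary. The first lemma quantifies their observation that cars can be reordered by circulating them.

**Lemma 4.** *An instance that has a schedule has one of makespan at most $4d\bar q$.*

*Proof.* List the $2d$ admissions and deliveries of a schedule chronologically, placing a delivery before a simultaneous admission. If these events are performed in this order, the buffer has a free cell before each admission and contains the required car before each delivery.

Any forward lane forms a cycle of $2\bar q$ cells with the RL, and rotating the contents of this cycle by one cell is a legal step. Fewer than $2\bar q$ rotations bring a free cell to the start of a forward lane, or a required car to the end of one. Each event can thus be performed in at most $2\bar q$ steps. $\square$

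**Lemma 5.** *Suppose the $j$-th visit to a lane is to begin in step $s_j$ and end in step $t_j$, where $s_1<s_2<\cdots$. These times can be realized by moves within the lane if and only if, whenever the terms are defined,*

$$
t_j<t_{j+1},\qquad t_j\geqslant s_j+\bar q,\qquad s_{j+\bar q}\geqslant t_j .
$$

*Proof.* The conditions are necessary by FIFO, the length of the lane, and its capacity, respectively. For sufficiency, put $t_i=-\infty$ for $i\leqslant0$, and let visit $j$ reach cell $c$ in step

$$
\theta(j,c)=\max\{s_j+c-1,\;t_{j-\bar q+c-1}\},\qquad c=1,\dots,\bar q+1,
$$

where $c=\bar q+1$ means leaving the lane. Then $\theta(j,1)=s_j$ and $\theta(j,\bar q+1)=t_j$, and $\theta(j,c)$ increases strictly with $c$. Moreover, $\theta(j+1,c)\geqslant\theta(j,c+1)$ for $c\leqslant\bar q$, so each cell is vacated by the time the next car reaches it. $\square$

The certificate lists, for each car, the lanes it visits and the steps in which each visit begins and ends. An RL-free schedule has one visit per car. In general, every visit lasts at least $\bar q$ steps, so by Lemma 4 an optimal schedule has at most $4d$ visits per car. All times are at most $\tau$, so the certificate has polynomial size.

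The verifier checks the following:

- The visits of each car follow one another without gaps, alternate between forward lanes and the RL, and begin and end in a forward lane. In the RL-free version, each car has only one visit.
- The admissions and deliveries respect $\Pi^U$, $\Pi^D$, and $\tau$.
- No step contains two entries or two exits.
- Every lane in use satisfies the conditions of Lemma 5.

These checks take polynomial time, and they succeed exactly when the listed visits come from a schedule that meets the deadline. Hence both versions of the problem belong to NP. $\square$
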